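# The Asymptotic Linearity of Matching-Adjusted Indirect Comparisons: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Matching-adjusted indirect comparison (MAIC) compares treatments from two studies when patient records can be accessed for only one of them. Cheng, Ayyagari and Signorovitch (2019) showed that the MAIC estimator is consistent and asymptotically linear under a logistic model for trial assignment. Existing arguments for results of this kind first confine the fitted coefficients to a neighborhood of the truth and then control a Taylor remainder there. In this paper we give a proof that needs neither step. The error made by linearizing an exponential weight is nonnegative, and its sample average is, up to a linear term, the objective that MAIC minimizes. Comparing the objective at its minimizer and at the truth therefore bounds this error, wherever the minimizer lies. That one bound gives consistency, the rate of convergence, and the influence functions of both the coefficients and the treatment contrast. The proof uses only second moments, needs no compact parameter space, and also shows that the estimator exists with probability tending to one.

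## 1. Introduction

Treatments that have never been randomized against each other must often be compared across studies. An analyst may hold individual patient-level data (IPD) from one study and only published aggregate data (AGD) from the other. MAIC (Signorovitch et al., 2010) handles this situation by giving the IPD patients exponential weights that reproduce the published covariate means. The same weights appear in survey calibration (Deville and Särndal, 1992; Kim, 2010) and entropy balancing (Hainmueller, 2012).

The main theorem of Cheng, Ayyagari and Signorovitch (2019, Theorem 2.2) gives the influence function of MAIC, accounting for sampling variation in both studies. Their proof establishes uniform convergence of the estimating equation on a compact parameter space and applies a general consistency theorem. It then carries out two second-order expansions, one for the coefficients and one for the weighted mean. Zhao and Percival (2017) had obtained the corresponding limit for entropy balancing from general M-estimation theory. More recently, Roma et al. (2026) extended the expansion to augmented estimators and covariate-adaptive designs. Shi et al. (2026) treated meta-analysis with aggregate data, again by localization, uniform convergence and Taylor expansion.

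Several other arguments avoid compactness. Convexity can be used to localize the estimator (Hjort and Pollard, 1993; Newey and Smith, 2004), as can bounds on the variation of the Hessian (Bach, 2010; Kuchibhotla, 2018). The proof closest to ours in its assumptions is that of Arradi-Alaoui (2021, Theorem 14), who adapts the empirical likelihood argument of Owen (1990) to exponential weights with known target means and finite second moments. That proof obtains the rate of the coefficients from a uniform law on the unit sphere, deduces that all fitted exponents are uniformly small, and then expands to second order. In each of these approaches, the estimator must be shown to be near the truth before the remainder can be bounded.

For exponential weights this preliminary stage can be removed. Because the exponential is its own derivative, the nonlinear part of the weights is also the nonlinear part of the objective, so minimizing the objective already controls the remainder. The ingredients are known. The convex objective is the usual one for computing the weights, and the bound on sample maxima is the one used by Owen (1990). Closest in spirit, Tan (2017) computes the Bregman divergence of this objective and uses it to control relative errors of inverse probability weights. Our contribution is to read that divergence as the exact $\ell_1$ error of the linearized weights and to derive the whole theorem from this. We are not aware of an earlier proof along these lines.

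Sections 2.1 and 2.2 give the setting and the population identities we need. Section 2.3 states the theorems, and Section 2.4 presents the lemma behind them. Section 3 discusses the scope of the argument. Appendix A contains the complete proofs, which rely on none of the works cited above.

## 2. Method

### 2.1 Problem Setup and Notation

Consider $N$ independent and identically distributed patients. Each has covariates $X\in\mathbb R^p$, a trial label $T\in\{1,2\}$, a treatment $Z\in\{0,1,2\}$, counterfactual outcomes $Y(z)$ and an observed outcome $Y$. Trial 1 supplies IPD on treatment 1, trial 2 supplies AGD on treatment 2, and treatment 0 is an optional common comparator. The estimand is

$$\Delta^*=\mu_1^*-\mu_2^*,\qquad \mu_z^*=E\{Y(z)\mid T=2\}.$$

We use the indicators

$$A=I(Z=1,T=1),\qquad B=I(Z=2,T=2),\qquad D=I(T=2),$$

the probabilities $\rho=P(T=2)$ and $\pi=P(Z=1\mid T=1)$, and the moments

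$$m=E(X\mid T=2),\qquad \Sigma=\operatorname{Var}(X\mid T=2),\qquad C_1=\operatorname{Cov}\{X,Y(1)\mid T=2\}.$$

Sample averages are written $\mathbb P_Ng=N^{-1}\sum_{i=1}^Ng_i$, and $\|\cdot\|$ is the Euclidean norm.

### 2.2 Identification

The first four assumptions are those of Cheng et al. (2019).

**Assumption 2.1.** For $j=1,2$, $Z$ is independent of $\{X,Y(j),Y(0)\}$ given $T=j$.

**Assumption 2.2.** $Y=Y(Z)$ almost surely.

**Assumption 2.3.** $P(T=1\mid X)\ge\epsilon$ for some $\epsilon>0$.

**Assumption 2.4.** $T$ is independent of $Y(1)$ given $X$.

As in that paper, trial assignment follows the logistic model

$$\omega(X):=\frac{P(T=2\mid X)}{P(T=1\mid X)}=\exp(\alpha_0^*+\alpha_1^{*\top}X).\tag{1}$$

The original statement leaves its regularity conditions implicit. We make them explicit as follows.

**Assumption 2.5.** (i) $E(A)>0$, $E(B)>0$, and $\Sigma$ is nonsingular. (ii) $X$, $AY$ and $BY$ have finite second moments.

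Part (i) is needed for the original influence function to be defined. If $\omega$ is bounded away from zero, as it is for bounded covariates, part (ii) says exactly that $\Sigma$ and the variance of that influence function are finite. For unbounded covariates, the derivative bounds in the original proof would ordinarily be justified by a weighted exponential moment. We do not need such a moment, but Appendix B checks that it can be assumed in place of (ii).

Define the true weight, the centered covariate vector with intercept, and the centered outcome by

$$W=\omega(X)I(T=1),\qquad V=\begin{pmatrix}1\\X-m\end{pmatrix},\qquad G=A(Y-\mu_1^*).$$

Assumption 2.3 gives $0\le W\le1/\epsilon$. By Assumption 2.4, both $W$ and $D$ have conditional mean $P(T=2\mid X)$ given $\{X,Y(1)\}$. Together with Assumptions 2.1 and 2.2, this gives

$$E\{Wf(X)\}=E\{Df(X)\},\qquad E\{WAf(X,Y)\}=\pi E\{Df(X,Y(1))\}\tag{2}$$

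for nonnegative $f$, and hence whenever either side converges absolutely. In particular $\mu_1^*$ and $C_1$ are finite, and

$$\begin{gathered}
E\{(D-W)V\}=0,\qquad S:=E(WVV^\top)=\rho\begin{pmatrix}1&0\\0&\Sigma\end{pmatrix},\\
E(WA)=\pi\rho,\qquad E(WGV^\top)=\pi\rho\,(0,\ C_1^\top).
\end{gathered}\tag{3}$$

The first coordinate of the last identity says that $E(WG)=0$. Assumptions 2.1 and 2.2 also give $E\{B(Y-\mu_2^*)\}=0$.

### 2.3 Estimation

The AGD provide $\bar X_2=\mathbb P_N(DX)/\mathbb P_ND$ and $\bar Y_{22}=\mathbb P_N(BY)/\mathbb P_NB$. The MAIC coefficient $\hat\alpha_1$ solves

$$\sum_{i:T_i=1}e^{\alpha_1^\top(X_i-\bar X_2)}(X_i-\bar X_2)=0,\tag{4}$$

and the estimated contrast is

$$\hat\Delta=\hat\mu_1-\bar Y_{22},\qquad \hat\mu_1=\frac{\mathbb P_N(e^{\hat\alpha_1^\top X}AY)}{\mathbb P_N(e^{\hat\alpha_1^\top X}A)}.\tag{5}$$

On samples where these quantities are undefined they may be given any fixed value. Such samples will have probability tending to zero. The two theorems below are numbered as in Cheng et al. (2019), and the second is their main result.

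**Theorem 2.1.** *Under Assumptions 2.1–2.5 and model (1), equation (4) has a unique solution with probability tending to one. This solution is consistent for $\alpha_1^*$, and*

$$N^{1/2}(\hat\alpha_1-\alpha_1^*)=N^{-1/2}\sum_{i=1}^N\varphi_i^{\alpha_1}+o_p(1),\qquad \varphi^{\alpha_1}=\frac{D-W}{\rho}\,\Sigma^{-1}(X-m),\tag{6}$$

*where $\varphi^{\alpha_1}$ has mean zero and finite variance.*

**Theorem 2.2.** *Under Assumptions 2.1–2.5 and model (1), $\hat\Delta\overset{p}{\to}\Delta^*$ and*

$$N^{1/2}(\hat\Delta-\Delta^*)=N^{-1/2}\sum_{i=1}^N\varphi_i+o_p(1),\qquad \varphi=-\frac{B(Y-\mu_2^*)}{E(B)}+\frac{WG}{\pi\rho}+C_1^\top\varphi^{\alpha_1},\tag{7}$$

*where $\varphi$ has mean zero and finite variance. Consequently $N^{1/2}(\hat\Delta-\Delta^*)$ is asymptotically normal with mean zero and variance $E(\varphi^2)$.*

The three terms in (7) come from the AGD outcome mean, the weighted IPD outcomes and the fitting of the weights. These are the original influence functions with constants cancelled. Indeed, with $H=e^{\alpha_1^{*\top}(X-m)}I(T=1)$, the original formulas read

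$$\varphi^{\alpha_1}=-\big[E\{H(X-m)(X-m)^\top\}\big]^{-1}\{H-E(H)D/\rho\}(X-m),$$

$$\varphi=\frac{B(\mu_1^*-Y-\Delta^*)}{E(B)}+\frac{e^{\alpha_1^{*\top}X}G+E(e^{\alpha_1^{*\top}X}GX)^\top\varphi^{\alpha_1}}{E(e^{\alpha_1^{*\top}X}A)}.$$

Both $H$ and $e^{\alpha_1^{*\top}X}I(T=1)$ are constant multiples of $W$. The constants cancel, and (3) turns these expressions into (6) and (7).

### 2.4 Linearization of the Weights

The sample imbalance left by the true weights is

$$d=\mathbb P_N\{(D-W)V\}.$$

For $t\in\mathbb R^{p+1}$, define

$$R(t)=W\big(e^{t^\top V}-1-t^\top V\big)\ge0,\qquad Q(t)=\mathbb P_NR(t)-t^\top d.\tag{8}$$

Thus $R(t)$ is the error made by linearizing the tilted weight $We^{t^\top V}$. The gradient of $Q$ is $\mathbb P_N\{(We^{t^\top V}-D)V\}$, so minimizing $Q$ balances the two studies. Any minimizer $\hat t$ satisfies $Q(\hat t)\le Q(0)=0$, and therefore

$$\boxed{\ \mathbb P_N|R(\hat t)|=\mathbb P_NR(\hat t)\le\|d\|\,\|\hat t\|.\ }\tag{9}$$

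Since $d$ is of order $N^{-1/2}$, the linearization error is small relative to $\|\hat t\|$, however large $\hat t$ may be. The next lemma makes this precise.

**Lemma 2.1.** *Under Assumptions 2.1–2.5 and model (1):*

*(a) With probability tending to one, (4) has a unique solution $\hat\alpha_1$, and $Q$ has a unique minimizer $\hat t$, whose last $p$ coordinates are $\hat\alpha_1-\alpha_1^*$. The weights $\hat W=We^{\hat t^\top V}$ are then proportional to $e^{\hat\alpha_1^\top X}I(T=1)$ and satisfy $\mathbb P_N\{(\hat W-W)V\}=d$.*

*(b) For any fixed square-integrable scalar or vector function $g$ of a patient's data,*

$$\mathbb P_N\{(\hat W-W)g\}=E(WgV^\top)\,\hat t+o_p(1)\,\|\hat t\|.\tag{10}$$

Theorem 2.1 follows by taking $g=V$, and Theorem 2.2 by taking $g=A$ and $g=G$.

## 3. Discussion

Inequality (9) replaces the consistency argument, the separate argument for the rate, and the second-order expansions of earlier proofs. It holds before anything is known about $\hat t$, so consistency becomes a consequence of the linearization. Probability enters only through the weak law for fixed averages and the Markov and Chebyshev inequalities. The central limit theorem is needed only for the final statement of normality.

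Positivity is used only to make $WV$ and $WAY$ square integrable, and those two moment conditions can be assumed in its place. This matters for the simulation model of Cheng et al. (2019). With Gaussian covariates and a nonzero logistic slope, Assumption 2.3 fails, but both moment conditions hold for their binary outcome.

The shortcut depends on the exponential form of the weights. For other calibration functions, the linearization error need not have a fixed sign or coincide with the nonlinear part of the objective. The general localization methods cited in Section 1 remain useful in those cases.

## Appendix A: Proofs of Theorems

### A.1 Proof of Lemma 2.1

By (3), $d$ is an average of independent, identically distributed, square-integrable vectors with mean zero. Hence $d=O_p(N^{-1/2})$. For square-integrable $g$ and any $\eta>0$, a union bound gives

$$P\Big(\max_{i\le N}\|g_i\|>\eta N^{1/2}\Big)\le\eta^{-2}E\big\{\|g\|^2I(\|g\|>\eta N^{1/2})\big\}\to0.$$

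Therefore

$$\|d\|\max_{i\le N}\|g_i\|=o_p(1).\tag{11}$$

*(a)* Let $\lambda$ be the smallest eigenvalue of $\mathbb P_N(WVV^\top)$, and let $M=\max_i\|V_i\|$. The weak law, the positive definiteness of $S$ and (11) show that $\lambda>M\|d\|$ and $\mathbb P_ND>0$ with probability tending to one. We work on this event from now on.

We have $e^s-s\ge|s|$ for all real $s$, and $|t^\top V_i|\ge(t^\top V_i)^2/(M\|t\|)$ for $t\ne0$. Thus

$$Q(t)\ge(\lambda/M-\|d\|)\,\|t\|-\mathbb P_NW\longrightarrow\infty\qquad\text{as }\|t\|\to\infty.$$

Also $Q$ is strictly convex, because $\lambda>0$ means that the $V_i$ with $W_i>0$ span $\mathbb R^{p+1}$. So $Q$ has exactly one stationary point, its minimizer $\hat t$.

Write $t=(t_0,t_1^\top)^\top$. The stationarity equation is

$$\mathbb P_N(We^{t^\top V}V)=\mathbb P_N(DV).$$

Its first coordinate determines $t_0$ uniquely for each $t_1$. Given that coordinate, the others say that the mean of $X$ under the weights $We^{t^\top V}$ is $\bar X_2$. By (1), these weights are proportional to $e^{(\alpha_1^*+t_1)^\top X}I(T=1)$, so this is equation (4) at $\alpha_1=\alpha_1^*+t_1$. Solutions of (4) thus correspond one to one with stationary points of $Q$. Subtracting $\mathbb P_N(WV)$ from the stationarity equation gives $\mathbb P_N\{(\hat W-W)V\}=d$.

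*(b)* By (8), $\hat W-W=WV^\top\hat t+R(\hat t)$. Multiply by $g$, average, and apply (9) and (11):

$$\big\|\mathbb P_N\{(\hat W-W)g\}-\mathbb P_N(WgV^\top)\hat t\,\big\|\le\max_i\|g_i\|\,\|d\|\,\|\hat t\|=o_p(1)\,\|\hat t\|.$$

Since $WV$ and $g$ are square integrable, the weak law gives $\mathbb P_N(WgV^\top)=E(WgV^\top)+o_p(1)$. This proves (10). ∎

### A.2 Proof of Theorem 2.1

Existence and uniqueness are part of Lemma 2.1(a). For $g=V$ the left side of (10) is $d$, so

$$d=S\hat t+o_p(1)\,\|\hat t\|.$$

Taking norms gives $\|d\|\ge\{\lambda_{\min}(S)-o_p(1)\}\|\hat t\|$, and hence $\hat t=O_p(N^{-1/2})$. The same display now reads $\hat t=S^{-1}d+o_p(N^{-1/2})$. By (3), its last $p$ coordinates are (6). Finally, $\varphi^{\alpha_1}$ is a linear function of $(D-W)V$, which is square integrable with mean zero. ∎

### A.3 Proof of Theorem 2.2

Apply (10) to $g=A$ and $g=G$. Using $\hat t=O_p(N^{-1/2})$, (3) and (6), we obtain

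$$\mathbb P_N(\hat WA)=\pi\rho+o_p(1),\qquad \mathbb P_N(\hat WG)=\mathbb P_N\big(WG+\pi\rho\,C_1^\top\varphi^{\alpha_1}\big)+o_p(N^{-1/2}).$$

By (5) and Lemma 2.1(a),

$$\hat\Delta-\Delta^*=\frac{\mathbb P_N(\hat WG)}{\mathbb P_N(\hat WA)}-\frac{\mathbb P_N\{B(Y-\mu_2^*)\}}{\mathbb P_NB}.$$

The variables $WG$, $\varphi^{\alpha_1}$ and $B(Y-\mu_2^*)$ have mean zero and finite variance. The same is therefore true of $\varphi$, and both numerators are $O_p(N^{-1/2})$. Replacing the denominators by their positive limits $\pi\rho$ and $E(B)$ changes the right side by $o_p(N^{-1/2})$, which gives (7). Consistency follows at once, and normality follows from the central limit theorem. ∎

## Appendix B: Alternative Moment Conditions

This appendix is not used in the proofs above. It concerns distributions for which Assumption 2.5(ii) fails only because the IPD population has heavy tails where $\omega$ is very small.

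The original proof treats derivatives of the estimating equations as bounded in probability near $\alpha_1^*$. The usual integrable envelope for these derivatives amounts to

$$E\big\{We^{\delta\|X\|}(1+A|Y|)\big\}<\infty\qquad\text{for some }\delta>0.\tag{12}$$

Suppose that Assumption 2.5(ii) is replaced by (12) and by square integrability of $WAY$ and $BY$, which is necessary for $\varphi$ to have finite variance. Then both theorems still hold. The identities (3) and the rate $d=O_p(N^{-1/2})$ are unchanged, so it suffices to verify Lemma 2.1 for $g=V,A,G$. Here we use truncation and the standard convexity argument (Hjort and Pollard, 1993).

Choose $K$ so that $E\{WVV^\top I(\|V\|\le K)\}$ is positive definite, and let $\lambda_K$ be the smallest eigenvalue of its sample version. In $Q$, discard the nonnegative terms $R_i(t)$ with $\|V_i\|>K$. Since $e^s-1-s\ge s^2/3$ for $|s|\le1$,

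$$Q(t)\ge\lambda_K\|t\|^2/3-\|d\|\,\|t\|\qquad\text{for }\|t\|\le1/K.$$

With probability tending to one, $Q$ is strictly convex and is positive on the sphere $\|t\|=1/K$. Its unique minimizer then lies inside that sphere and satisfies $\|\hat t\|\le3\|d\|/\lambda_K=o_p(1)$. The correspondence with (4) is as before, which gives part (a).

Once $\|\hat t\|\le\delta/2$, the inequality $e^s-1-s\le s^2e^{|s|}$ and (12) give

$$\|\mathbb P_N\{R(\hat t)g\}\|\le\|\hat t\|^2\,\mathbb P_N\big(W\|V\|^2e^{\delta\|V\|/2}\|g\|\big)=o_p(1)\,\|\hat t\|.$$

Since $WgV^\top$ is integrable by (12), part (b) follows. Sections A.2 and A.3 then apply as written.
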